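# Omitting Records Without Sampling Error in Differential Privacy: How Suppression Succeeds for Two-Valued Losses and Can Fail for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson sampling amplifies differential privacy (DP), but it adds an error that grows with the square root of the database size. We ask whether a better choice of the omitted records can keep the amplification and avoid this error, for every mechanism that minimizes a sum of per-record losses. For losses in $\{0,1\}$, it can. Take any $(1,\delta)$-DP mechanism whose expected loss is at most $E$ on databases that admit a zero-loss solution. For any $\varepsilon'\le1$, deleting records turns it into an $(\varepsilon',\varepsilon'\delta)$-DP mechanism whose expected excess loss on *every* database of size $n$ is $O\big(\frac{E}{\varepsilon'}\log(2+\frac{\varepsilon'n}{E})\big)+\delta n$. No bound on the number or dimension of the solutions is needed, although the algorithm need not be efficient. Under these hypotheses, the logarithm is unavoidable.

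The corresponding statement is false for any three loss values. We construct a problem with logarithmic error at $\varepsilon=1$ on which every mechanism with a small pure-DP budget has square-root error, so that Poisson sampling is nearly optimal. If outputs may lie outside the benchmark class, the error can be linear, even under approximate DP.

## 1 Introduction

Sampling is the standard way to strengthen the privacy of a mechanism $\mathcal M$ without changing it. If $\mathcal M$ is $1$-DP and each record is kept with probability $p$, the result is $O(p)$-DP [3, 4]. An error $E$ on the sample corresponds to $E/p$ on the scale of the whole database, which is the usual cost of the stronger guarantee. However, the sample also misrepresents the database. This second error is of order $\sqrt{n/p}$, and it dominates for large $n$.

Miranda-Pascual, Parra-Arnau, and Strufe [1] measured this effect for the canonical DP mechanisms and found it especially severe for the mode. They proposed *suppression*, in which the omitted records may depend on the database. The suppression rules they tested rarely did better than uniform sampling. Their work leaves a general question: *Can records be omitted so that privacy is amplified and, for every mechanism, essentially only the error $E/p$ remains?*

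We study this question for selection problems, where the goal is to minimize a sum of per-record losses. The answer depends on how many values the loss takes.

With two values, each record is either satisfied or violated by an output. This covers the mode, selection among counting queries, classification with any label set, maximum coverage, and constraint satisfaction. Here we draw a Poisson sample conditioned on some solution satisfying all of it, and we choose the sampling rate at random. The random rate lets us compare the result with the optimum without counting solutions. As a result, $\mathcal M$ only needs to work on satisfiable databases.

With three values, a random fluctuation can make a poor output look optimal. We show that this can be the only reason a problem is easy at $\varepsilon=1$.

Our contributions are the following:

- We introduce *consensus suppression* for losses in $\{0,1\}$. It amplifies every $(1,\delta)$-DP mechanism as Poisson sampling does, up to a constant factor (Theorem 5.1). Its expected error is within a logarithmic factor of $E/p$, plus $\delta n$ (Theorem 6.1).
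- We show that no mechanism avoids the logarithm in general, if $\mathcal M$ is only assumed accurate on satisfiable databases (Theorem 6.3). This determines the worst-case cost of passing from private feasibility to private optimization.
- For any three loss values, we give a problem on which Poisson sampling is optimal among pure-DP mechanisms up to the square root of a logarithm (Theorem 7.1). We also give an improper problem on which a small constant privacy budget forces linear error (Theorem 7.2).

## 2 Preliminaries and Background

### 2.1 Differential Privacy

A database is a finite multiset of records from $\mathcal X$. When we sum over subdatabases, copies of a record count as distinct. We write $D_{+y}$ for $D$ with $y$ added, and we call $D$ and $D_{+y}$ neighbors. A mechanism is *$(\varepsilon,\delta)$-DP on a class of databases* if
$$\Pr\{\mathcal M(D)\in O\}\le e^\varepsilon\Pr\{\mathcal M(D')\in O\}+\delta$$
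for all neighbors $D,D'$ in the class and all measurable $O$. If no class is named, we mean all databases.

We use three standard facts.

- At distance $t$, the inequality holds with parameters $(t\varepsilon,\,te^{t\varepsilon}\delta)$ (group privacy [2]).
- If a score $q$ has sensitivity $\Delta$, sampling proportionally to $e^{q/(2\Delta)}$ is $1$-DP (the exponential mechanism [5]).
- Poisson sampling at rate $p$ turns $(\varepsilon,\delta)$ into $(\ln(1+p(e^\varepsilon-1)),\,p\delta)$ [3, 4].

### 2.2 Selection Problems

A *selection problem* consists of an output set $\Theta$, a nonempty set of *benchmarks* $\Theta_0\subseteq\Theta$, and a loss $\ell(\theta,x)$. The loss takes finitely many values and is measurable in $\theta$. The problem is *proper* if $\Theta_0=\Theta$. We define
$$L_D(\theta)=\sum_{x\in D}\ell(\theta,x),\qquad \operatorname{opt}(D)=\min_{\theta\in\Theta_0}L_D(\theta),$$
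$$\operatorname{err}(\mathcal M,D)=\mathbb E\,L_D(\mathcal M(D))-\operatorname{opt}(D).$$

Any two-valued loss can be shifted and rescaled to $\{0,1\}$. We then say that $\theta$ *satisfies* $x$ if $\ell(\theta,x)=0$, and that $D$ is *satisfiable* if $\operatorname{opt}(D)=0$. The empty database is satisfiable, and so is every subdatabase of a satisfiable one. We write $\ln_+z=\max\{0,\ln z\}$.

### 2.3 Omitting Records in DP

Following [1], a *suppression algorithm* $\mathcal S$ maps each database to a random subdatabase. That work bounds the privacy of $\mathcal M\circ\mathcal S$ for general $\mathcal S$ and evaluates utility experimentally. Räisä et al. [6] study the cost of sampling in private gradient descent. FriendlyCore [7] removes outliers defined by a pairwise predicate before private aggregation.

Ghazi et al. [8] observe that Poisson sampling turns one-sided privacy into ordinary DP. Dharangutte and Sanyal [9, Lemma 7] show that one can privately sample from a deletion-monotone score averaged over Poisson subsamples. Our privacy proof combines the pairing arguments of these two works. The main novelty here lies in the utility theorem and the lower bounds.

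**From satisfiable to arbitrary databases.** Beimel et al. [10] and Alon et al. [11] convert private realizable learners into agnostic ones by relabeling the sample. Li, Wang, and Ye [12] give the result closest to ours. For binary classes, they remove the factor $1/\varepsilon$ that sampling adds to the statistical cost of this conversion. These arguments run the exponential mechanism over all labelings of a sample, so they rely on finite VC dimension. Other reductions use public data [13] or pass through replicability at a polynomial cost [14].

Our bound needs no labels, public data, or dimension assumption. This matters for multiclass and partial concept classes, where the sets of satisfied records can have infinite VC dimension even when the problem is learnable.

**All proofs are in Appendix A.**

## 3 The Error Caused by Uniform Sampling

The square-root error already appears for the binary mode, where $\mathcal X=\Theta=\Theta_0=\{0,1\}$ and $\ell(\theta,x)=\mathbf 1[\theta\ne x]$. The following standard two-point bound shows that no choice of mechanism repairs it.

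**Proposition 3.1 (Error of Poisson sampling).** *Let $\mathcal P_p$ be Poisson sampling at rate $p\in(0,1)$, and let $n\geq 1$. For every mechanism $\mathcal M$ for the binary mode, private or not, some database $D$ with at most $3n$ records has*
$$\operatorname{err}(\mathcal M\circ\mathcal P_p,D)\ge\frac14\min\Big\{n,\Big\lfloor\frac14\sqrt{n(1-p)/p}\Big\rfloor\Big\}.$$

## 4 Introducing Consensus Suppression

In Sections 4–6, losses are in $\{0,1\}$. Our algorithm keeps a sample only if its records agree on a solution. The name alludes to random sample consensus [15].

**Definition 4.1 (Consensus suppression).** For $s>0$, put $\lambda=e^s-1$ and
$$Z_D(s)=\sum_{C\subseteq D\text{ satisfiable}}\lambda^{|C|}.$$
Let $\mathcal S_s(D)$ output each satisfiable $C\subseteq D$ with probability $\lambda^{|C|}/Z_D(s)$. *Consensus suppression with parameter $r\in(0,1]$*, denoted $\mathcal S$, draws $s$ uniformly from $(0,r)$ and outputs $\mathcal S_s(D)$. We write $p=1-e^{-r}$.

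Thus $\mathcal S_s$ is Poisson sampling at rate $1-e^{-s}$, conditioned on the sample being satisfiable. The algorithm depends on the selection problem, but not on the mechanism that follows it.

When $\Theta_0$ is finite, the Karp–Luby method [16] implements $\mathcal S_s$:

1. Draw $\theta\in\Theta_0$ with probability proportional to $e^{-sL_D(\theta)}$.
2. Delete the records that $\theta$ violates, and keep each other record with probability $1-e^{-s}$.
3. If $k$ benchmarks satisfy the resulting set, accept it with probability $1/k$. Otherwise restart.

Each pair $(\theta,C)$ with $L_C(\theta)=0$ is proposed with probability proportional to $\lambda^{|C|}$. Hence the accepted set has the required law, and the expected number of rounds is at most $|\Theta_0|$. In this view, the outliers are the records that disagree with a hidden solution. Unlike Poisson sampling, the algorithm reads the whole database.

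## 5 The Effect of Consensus Suppression on Privacy

A single record can change which subdatabases are satisfiable in complicated ways. Nevertheless, amplification survives the conditioning.

**Theorem 5.1 (Privacy of consensus suppression).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on satisfiable databases. Then $\mathcal M\circ\mathcal S$ is $(\varepsilon^{\mathcal S},p\delta)$-DP on all databases, where*
$$\varepsilon^{\mathcal S}=\ln\big(1+p(e^\varepsilon-1)\big)+r\ \le\ e^\varepsilon r.$$
*Each record is kept with probability at most $p$.*

This is the Poisson bound plus $r\approx p$. For constant $\varepsilon$, the two bounds differ by a constant factor.

## 6 The Effect of Consensus Suppression on Utility

### 6.1 Utility on Arbitrary Databases

We say that $\mathcal M$ has *profile* $\varphi$ if $\varphi\colon[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and
$$\mathbb E\,L_C(\mathcal M(C))\le\varphi(|C|)\qquad\text{for every satisfiable }C.$$
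The simplest case is a constant profile. Nothing is required of $\mathcal M$ on other databases.

**Theorem 6.1 (Suppression without sampling error).** *Consider any selection problem with losses in $\{0,1\}$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP on satisfiable databases, with profile $\varphi$. For every database $D$ of size $n$ and every $E>0$ with $E\ge\varphi(pn)$,*
$$\operatorname{err}(\mathcal M\circ\mathcal S,D)\le\frac{e^\varepsilon E}{r}\Big(2+\ln_+\frac{rn}{E}\Big)+\delta n.$$

The proof splits the omitted records into two groups. A record is *addable* if the sample would remain satisfiable with it, and *blocked* otherwise. An addable record might have been sampled, so privacy forces $\mathcal M$ to satisfy most addable records. The expected number of blocked records is exactly $n-\frac{d}{ds}\ln Z_D(s)$. Its average over $s$ is at most $\operatorname{opt}(D)$, with no additional term.

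**Corollary 6.2 (Reaching a target privacy level).** *Consider losses in $\{0,1\}$. Let $\mathcal M$ be $(1,\delta)$-DP with expected loss at most $E>0$, both on satisfiable databases. For $\varepsilon'\in(0,1]$ and $r=\varepsilon'/e$, the mechanism $\mathcal M\circ\mathcal S$ is $(\varepsilon',\varepsilon'\delta)$-DP, and every $D$ of size $n$ has*
$$\operatorname{err}(\mathcal M\circ\mathcal S,D)\le\frac{8E}{\varepsilon'}\Big(2+\ln_+\frac{\varepsilon'n}{E}\Big)+\delta n.$$

For the binary mode, the exponential mechanism has $E=1$, since $ke^{-k/2}<1$ for all $k\geq0$. Consensus suppression therefore gives error $O(\log(2+\varepsilon'n)/\varepsilon')$. Poisson sampling at a comparable rate gives $\Omega(\sqrt{n/\varepsilon'})$ for large $n$.

We do not claim that suppression beats an exponential mechanism recalibrated to $\varepsilon'$. The guarantee is that omitting most records costs only a logarithmic factor over $E/\varepsilon'$. It also holds for mechanisms that cannot be recalibrated or that fail on unsatisfiable inputs.

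### 6.2 Tightness

The logarithm comes from small values of $s$. No other method avoids it under the same hypotheses.

**Theorem 6.3 (The logarithm is necessary).** *There are absolute constants $c,c_0>0$ with the following property. For all integers $d\ge1$, all $\varepsilon'\in(0,1]$, and all $n\ge c_0d/\varepsilon'$, there is a finite improper problem with losses in $\{0,1\}$ such that:*

1. *some $1$-DP mechanism has expected loss at most $60d$ on every satisfiable database;*
2. *every $(\varepsilon',1/n)$-DP mechanism has error at least $c\frac{d}{\varepsilon'}\ln\frac{\varepsilon'n}{d}$ on some database with at most $n$ records.*

### 6.3 Utility Against a Ground Truth

The authors of [1] also ask how suppression performs when utility is measured against a ground truth. For a distribution $P$ on $\mathcal X$, write $L_P(\theta)=\mathbb E_{x\sim P}\,\ell(\theta,x)$. We assume that the expectations below are defined, as they are for countable $\mathcal X$.

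**Corollary 6.4 (Population loss).** *Consider losses in $\{0,1\}$. Let $\mathcal M$ be $(1,\delta)$-DP on satisfiable databases, with a profile satisfying $\varphi(k)\le\alpha k$ for some $k\geq1$ and $\alpha\in(0,1/2]$. Let $\varepsilon'\in(0,1]$ and $r=\min\{\alpha,\varepsilon'/e\}$. Then $\mathcal M\circ\mathcal S$ is $(\varepsilon',\varepsilon'\delta)$-DP. For every $P$, every $n\ge k/r$, and $D\sim P^n$,*
$$\mathbb E\,L_P(\mathcal M(\mathcal S(D)))\le\inf_{\theta\in\Theta_0}L_P(\theta)+O\big(\alpha\ln(1/\alpha)+\delta\big).$$

The required size is $O(k/\alpha+k/\varepsilon')$, so the statistical and privacy terms add. For binary classes of finite VC dimension, the statistical term of [12] can be smaller than ours.

## 7 The Effect of a Third Loss Value

Fix any set $V$ of three real numbers. In this section, constants may depend on $V$. The lower bounds apply to all mechanisms, whether or not they omit records.

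### 7.1 Proper Problems

**Theorem 7.1 (Poisson sampling can be nearly optimal).** *There are $c,C>0$ such that, for every sufficiently large integer $b$, some finite proper problem with losses in $V$ has the following properties.*

1. *A $1$-DP mechanism $\mathcal M$ has error at most $C\ln b$ on every database.*
2. *For every $0<\varepsilon'\le c/\ln b$, there is $N=\Theta(b^2/\varepsilon')$ such that every $\varepsilon'$-DP mechanism has error at least $c\sqrt{N/\varepsilon'}$ on some database of size $N$.*
3. *For these $\varepsilon'$ and $N$, the mechanism $\mathcal M\circ\mathcal P_{\varepsilon'/2}$ is $\varepsilon'$-DP. Its error is at most $C\sqrt{N\ln b/\varepsilon'}$ on every database of size at most $N$.*

An analogue of Corollary 6.2 would give error $O(\ln^2b/\varepsilon')$, whereas the true error is $\Omega(b/\varepsilon')$.

The construction has a small family of outputs that are slightly bad on average. On any small database, one of them does well by luck. This hides a hard subproblem until there are enough records to solve it at $\varepsilon=1$. At a smaller budget, the luck runs out before the subproblem becomes solvable.

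### 7.2 Improper Problems

When outputs need not be benchmarks, a mechanism can use its privacy budget to overfit. The gap then becomes linear and extends to approximate DP.

**Theorem 7.2 (Amplification can force linear error).** *There is $c>0$ such that, for every sufficiently large $N$, some finite improper problem with losses in $V$ has the following properties.*

1. *A $1$-DP mechanism has error at most $1$ on every database of size at most $N$.*
2. *Every $(c,c)$-DP mechanism has error at least $cN$ on some database of size $N$.*

### 7.3 The Impact of the Loss Values

These results show that, beyond two values, accuracy for the total loss is too weak a hypothesis. Accuracy for threshold constraints is enough. Given losses in $\{0,\dots,R\}$, define the *threshold problem* to have the same outputs and benchmarks, records $(x,j)$ for $1\le j\le R$, and loss $\mathbf 1[\ell(\theta,x)\ge j]$.

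**Corollary 7.3 (Bounded integer losses).** *Suppose a mechanism for the threshold problem satisfies the hypotheses of Corollary 6.2. Then, for every $\varepsilon'\in(0,1]$, the original problem has an $(\varepsilon',e\varepsilon'\delta)$-DP mechanism whose error on databases of size $n$ is at most*
$$\frac{8RE}{\varepsilon'}\Big(2+\ln_+\frac{\varepsilon'n}{E}\Big)+\delta Rn.$$

## 8 Conclusion

For two-valued losses, the square-root error of sampling comes from how the records are chosen. Conditioning the sample on being satisfiable replaces it by a logarithmic factor, for every mechanism, and preserves the amplification up to a constant. For three-valued losses no such general result exists, and uniform sampling can be nearly the best possible method.

Our utility guarantees hold in expectation, and consensus suppression can be computationally expensive. Two questions remain open. The first is whether the logarithm is necessary when $\mathcal M$ is accurate on all databases. The second is whether Theorem 7.1 extends to approximate DP with inverse-polynomial $\delta$ while keeping the problem proper.

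## Appendix A: Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 3.1.** Let $B\sim\operatorname{Bin}(n,p)$ and $v=np(1-p)$. By Fourier inversion,
$$\max_k\Pr\{B=k\}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(u/2)}\,du\le\frac1{\sqrt v}.$$
Since $B$ is unimodal, this maximum equals the total variation distance between $B$ and $B+1$. Conditioning on an independent $\operatorname{Bin}(g,p)$ summand shows that $\operatorname{Bin}(n+g,p)$ and $\operatorname{Bin}(n,p)$ are within distance $gp/\sqrt v$.

Let $g$ be the minimum in the statement, and consider the databases with counts $(n+g,n)$ and $(n,n+g)$. Their samples are within distance $2gp/\sqrt v\le1/2$. On one of the two databases, the mechanism therefore outputs the wrong value with probability at least $1/4$. A wrong output costs $g$. ∎

### A.2 Proofs of Section 5

**Proof of Theorem 5.1.** Fix $s\le r$, neighbors $D,D_{+y}$, and an event $O$. Put $f(C)=\Pr\{\mathcal M(C)\in O\}$ and $Z=Z_D(s)$. With all sums over $C\subseteq D$, define
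$$W=\sum_{C\text{ sat.}}\lambda^{|C|}f(C),\qquad Z^+=\sum_{C_{+y}\text{ sat.}}\lambda^{|C|},\qquad W^+=\sum_{C_{+y}\text{ sat.}}\lambda^{|C|}f(C_{+y}).$$
If $C_{+y}$ is satisfiable, then so is $C$. Hence $Z^+\le Z$ and $W^+\le e^\varepsilon W+\delta Z^+$.

The probabilities of $O$ under $\mathcal M\circ\mathcal S_s$ on $D$ and $D_{+y}$ are
$$a=\frac WZ\qquad\text{and}\qquad a'=\frac{W+\lambda W^+}{Z+\lambda Z^+}.$$
Therefore
$$a\le(1+\lambda)a'\le e^ra'\tag{1}$$
and
$$a'\le(1+\lambda e^\varepsilon)a+\delta\frac{\lambda Z^+}{Z+\lambda Z^+}.$$
The last fraction is the probability that $y$ is kept. It is at most $\lambda/(1+\lambda)\le p$.

Both $1+\lambda$ and $1+\lambda e^\varepsilon$ are at most
$$1+(e^r-1)e^\varepsilon=e^r\big(1+p(e^\varepsilon-1)\big).$$
By Bernoulli's inequality, this is at most $\exp(e^\varepsilon r)$. The distribution of $s$ does not depend on the database, so we may average over it. ∎

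### A.3 Proofs of Section 6

**Proof of Theorem 6.1.** Fix $s$ and let $C\sim\mathcal S_s(D)$. Write $\mathbb E_s$ for expectation at this $s$. Partition $D$ into $C$, the addable records
$$A(C)=\{x\in D\setminus C:\ C_{+x}\text{ is satisfiable}\},$$
and the blocked records $B(C)$.

The map $(C,x)\mapsto(C_{+x},x)$ is a bijection from pairs with $x\in A(C)$ to pairs consisting of a satisfiable set and one of its records. It multiplies the weight $\lambda^{|C|}$ by $\lambda$. Thus, for any function $g$,
$$\lambda\,\mathbb E_s\sum_{x\in A(C)}g(C_{+x},x)=\mathbb E_s\sum_{x\in C}g(C,x).\tag{2}$$
This is a discrete form of the Georgii–Nguyen–Zessin identity [17].

*Blocked records.* Taking $g=1$ gives $\mathbb E_s|A(C)|=\mathbb E_s|C|/\lambda$. As in the occupancy method [18], we differentiate the log-partition function. Since $d\lambda/ds=1+\lambda$,
$$\frac{d}{ds}\ln Z_D(s)=\frac{1+\lambda}{\lambda}\,\mathbb E_s|C|=\mathbb E_s|C|+\mathbb E_s|A(C)|=n-\mathbb E_s|B(C)|.$$
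We have $Z_D(0)=1$. An optimal benchmark satisfies $n-\operatorname{opt}(D)$ records, and every subset of them is satisfiable. Hence $Z_D(r)\ge e^{r(n-\operatorname{opt}(D))}$, and
$$\frac1r\int_0^r\mathbb E_s|B(C)|\,ds=n-\frac{\ln Z_D(r)}{r}\le\operatorname{opt}(D).\tag{3}$$

*Kept records.* Now let $g(C,x)=\Pr\{\ell(\mathcal M(C),x)=1\}$. The previous proof gives $\mathbb E_s|C|\le pn$. By Jensen's inequality,
$$\mathbb E_s\sum_{x\in C}g(C,x)\le\mathbb E_s\,\varphi(|C|)\le\varphi(pn)\le E.\tag{4}$$

*Addable records.* For $x\in A(C)$, both $C$ and $C_{+x}$ are satisfiable. Privacy therefore gives $g(C,x)\le e^\varepsilon g(C_{+x},x)+\delta$. Using (2), (4), $\lambda\ge s$, and the trivial bound $n$,
$$\mathbb E_s\sum_{x\in A(C)}g(C,x)\le\min\Big\{n,\frac{e^\varepsilon E}{s}\Big\}+\delta n.\tag{5}$$

For $a>0$, we have $\int_0^r\min\{n,a/s\}\,ds\le a(1+\ln_+(rn/a))$. Count every blocked record as violated, and add (3) to the averages of (4) and (5). This gives
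$$\mathbb E\,L_D(\mathcal M(\mathcal S(D)))\le\operatorname{opt}(D)+E+\frac{e^\varepsilon E}{r}\Big(1+\ln_+\frac{rn}{e^\varepsilon E}\Big)+\delta n.$$
The claim follows because $r\le1\le e^\varepsilon$. ∎

**Proof of Corollary 6.2.** Apply Theorems 5.1 and 6.1 with $\varepsilon=1$ and $\varphi\equiv E$. Use $p\le r\le\varepsilon'$ and $e^2<8$. ∎

**Proof of Theorem 6.3.** We first construct the problem for $d=1$.

*The problem.* Take the complete binary tree of depth $h$. The records are its non-root nodes, the outputs are all its nodes, and the benchmarks are its leaves. An output $u$ satisfies exactly its ancestors, itself, and its descendants other than its two children. A database is satisfiable precisely when all its records lie on one root-to-leaf path.

*The mechanism.* Let $w_x$ be the multiplicity of $x$ in the input $C$. With the sum over the non-root nodes $x$ on the path from the root to $u$, including $u$, put
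$$a_u=\exp\Big(\frac12\sum_x\big(\min\{w_x,8\}-4\big)\Big).$$
Output $u$ with probability $a_ue^{-L_C(u)/2}/Z$, where $Z$ normalizes. A new record changes either the sum or $L_C(u)$, but not both, and by at most $1$. The mechanism is therefore $1$-DP.

Let $C$ lie on a path $u_0,\dots,u_h$, and write $a_j=a_{u_j}$. Each step away from this path multiplies $a_u$ by $e^{-2}$. Hence
$$\sum_ua_u\le\Big(1+\sum_{i\ge1}2^{i-1}e^{-2i}\Big)\sum_ja_j\le1.2\sum_ja_j.$$

We have $L_C(u_j)=w_{u_{j+1}}$ for $j<h$, and $L_C(u_h)=0$. Call $j$ *light* if $L_C(u_j)<8$. If $j$ is not light, then $a_{j+1}=e^2a_j$. Since $h$ is light, every run of other indices is followed by a light one. Thus
$$\sum_ja_j\le\frac1{1-e^{-2}}\sum_{j\text{ light}}a_j\le1.16\,e^4Z.$$
Using $ze^{-z/2}\le2/e$, the expected loss is at most $(2/e)\sum_ua_u/Z\le60$.

*Hard databases.* For an integer $t\geq1$, let $D_0$ contain $3t\cdot8^{h-i}$ copies of each node at depth $i\geq1$. For a leaf $v$, let $D_v$ be $D_0$ with $t$ more copies of $v$. Then $|D_v|\le2t\,8^h$.

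All leaves satisfy equally many records of $D_0$. A node at depth $j<h$ satisfies fewer, by at least
$$3t\,8^{h-j}\Big(\frac18-\sum_{i\ge2}2^i8^{-i}\Big)=\frac{3t\,8^{h-j}}{24}\ge t.$$
Consequently, on $D_v$ every output other than $v$ has loss at least $\operatorname{opt}(D_v)+t$.

*The lower bound.* We use a packing argument [19]. Set
$$c_0=16^8,\qquad h=\lfloor\log_{16}(\varepsilon'n/d)\rfloor\ge8,\qquad t=\lfloor h/(2\varepsilon')\rfloor\ge h/(4\varepsilon').$$
Then $2dt\,8^h\le d\,16^h/\varepsilon'\le n$. Let $\mathcal A$ be $(\varepsilon',1/n)$-DP, and let $v$ be a uniform leaf. Group privacy between $D_v$ and $D_0$ gives
$$\Pr\{\mathcal A(D_v)=v\}\le e^{h/2}\big(2^{-h}+t/n\big)\le e^{h/2}(2^{-h}+8^{-h})\le\frac12.$$
The expected error is therefore at least $t/2$.

For general $d$, take $d$ disjoint trees, and let an output choose one node in each. A record's loss is determined by the node chosen in its own tree. Running the mechanism separately on each tree is $1$-DP and has expected loss at most $60d$ on satisfiable databases.

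For the lower bound, choose the $d$ leaves independently. The argument above applies to each tree after conditioning on the other leaves. The errors add, giving at least $dt/2\ge dh/(8\varepsilon')$. ∎

**Proof of Corollary 6.4.** Privacy follows from Theorem 5.1. Let $\mathcal A=\mathcal M\circ\mathcal S$ and $N=n+1$. Draw a fresh $x\sim P$ and put $D'=D_{+x}$. Apply (1) to the event that the output violates $x$. By exchangeability of the records,
$$\mathbb E\,L_P(\mathcal A(D))\le\frac{e^r}{N}\,\mathbb E\,L_{D'}(\mathcal A(D')).$$

Since $\varphi$ is concave and nonnegative, $\varphi(z)/z$ is nonincreasing. As $rN\ge k$, we obtain $\varphi(pN)\le\varphi(rN)\le\alpha rN$. Apply Theorem 6.1 with $E=\alpha rN$, and use $\mathbb E\operatorname{opt}(D')\le N\inf_{\Theta_0}L_P$. The right-hand side above is then at most
$$e^r\Big(\inf_{\Theta_0}L_P+e\alpha\big(2+\ln(1/\alpha)\big)+\delta\Big).$$
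Finally, $e^r\le1+2\alpha$. ∎

### A.4 Proofs of Section 7

Write $V=\{v_1<v_2<v_3\}$, and replace the loss by the *reward* $(v_2-\ell)/(v_2-v_1)$. Rewards lie in $\{1,0,-\rho\}$ for some $\rho>0$, and errors change by a constant factor. Let $G_D(\theta)$ denote the total reward. Put $\mu=\rho/(1+\rho)$. A variable equal to $1$ with probability $\mu$ and to $-\rho$ otherwise has mean zero.

**Lemma A.1.** *For every sufficiently large $b$, there are an integer $m=\Theta(b^2)$, a set $Y$ whose size is a multiple of $b$ and is $O(b^2\ln b)$, and functions $g_1,\dots,g_{b^3}\colon Y\to\{1,-\rho\}$ such that:*

1. *on every multiset of at most $m$ elements of $Y$, some $g_j$ has a nonnegative sum;*
2. *every $g_j$ satisfies $\sum_{y\in Y}g_j(y)\le-|Y|/b$.*

**Proof.** First let the values $g(y)\in\{1,-\rho\}$ be independent with mean zero. Let $X$ be their sum over a fixed nonempty multiset. Expanding the fourth moment gives $\mathbb EX^4\le\kappa(\mathbb EX^2)^2$, where $\kappa=\max\{3,\mathbb Eg(y)^4/\rho^2\}$. By the Cauchy–Schwarz and Hölder inequalities,
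$$\Pr\{X>0\}\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{4\kappa}.$$

Now lower the probability of the value $1$ by $2/((1+\rho)b)$, so that the mean becomes $-2/b$. The relative entropy from the new law to the old one is at most their $\chi^2$-divergence, which is $4/(\rho b^2)$ per coordinate.

Take $m=\lfloor\rho b^2/(128\kappa^2)\rfloor$. By Pinsker's inequality, the joint law of any $m$ coordinates moves by at most $1/(8\kappa)$ in total variation. A function drawn from the new law thus has a nonnegative sum, on any fixed multiset of size at most $m$, with probability at least $1/(8\kappa)$.

Take $|Y|=b\lceil2(1+\rho)^2b\ln b\rceil$, and draw $b^3$ such functions independently. Property 1 fails with probability at most $(|Y|+1)^me^{-b^3/(8\kappa)}=o(1)$. By Hoeffding's inequality, property 2 fails with probability at most
$$b^3\exp\Big(-\frac{2|Y|}{b^2(1+\rho)^2}\Big)\le\frac1b.$$
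Hence both hold for some choice of the functions. ∎

**Proof of Theorem 7.1.** Take the objects of Lemma A.1, and split $Y$ into $b$ equal parts. Set
$$\tau=m/b=\Theta(b),\qquad \Delta=2\max\{1,\rho\},\qquad \beta=\frac1{4\Delta}.$$
Let $I$ be a set of $\lfloor e^{\beta\tau}\rfloor$ further records, and put $\mathcal X=Y\cup I$. There are three kinds of outputs, all of which are benchmarks.

- *Helper $j$* has reward $g_j$ on $Y$ and reward $1$ on $I$.
- *Block $j$* has reward $1$ on the $j$th part of $Y$ and $0$ elsewhere.
- *Pointer $i\in I$* has reward $1$ on $i$, reward $-\rho$ on $I\setminus\{i\}$, and $0$ on $Y$.

*Part 1.* Give helpers and blocks the score $q=G_D$. Give pointers the score $q=\min\{G_D,\,2G_D-\tau\}$. Then $q\le G_D$, and $q$ has sensitivity at most $\Delta$. Let $\mathcal M$ sample proportionally to $e^{2\beta q}$, which is $1$-DP.

Let $G^*=\max G_D$. Blocks have nonnegative reward, so $G^*\ge0$. We claim that $\max q=G^*$.

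- If $D$ has at most $m$ records in $Y$, then some helper earns at least the number of records in $I$. No pointer earns more, so a helper or block attains $G^*$.
- Otherwise, some block earns more than $\tau$. Every maximizer then has $G_D>\tau$, and hence $q=G_D$.

A pointer has positive reward only if it accounts for more than a fraction $\mu$ of the records in $I$. There are at most $1/\mu$ such pointers, and all other pointers have $q\le-\tau$. Therefore
$$W:=\sum_\theta e^{-\beta(G^*-q(\theta))}\le b^3+b+\frac1\mu+1.$$
For $\theta\sim\mathcal M(D)$, the claim gives
$$\mathbb E\,e^{\beta(G^*-q(\theta))}=\frac{W}{\sum_{\theta'}e^{-2\beta(G^*-q(\theta'))}}\le W.$$
By Jensen's inequality and $q\le G_D$, the error is at most $(\ln W)/\beta=O(\ln b)$.

*Part 2.* Let $n_0$ be the largest multiple of $|Y|$ not exceeding $\beta m/(4\varepsilon')$. If $\varepsilon'\le c/\ln b$ with $c$ small enough, this upper bound is at least $|Y|$. Hence $n_0=\Theta(b^2/\varepsilon')$.

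Let $D_0$ contain $n_0/|Y|$ copies of each element of $Y$. Put $t=2n_0/b$, and let $D_i$ be $D_0$ with $t$ copies of $i\in I$ added. Its size is $N=n_0+t=\Theta(b^2/\varepsilon')$.

On $D_i$, pointer $i$ earns $t$. Each block earns $t/2$, each helper earns at most $t-n_0/b=t/2$, and the other pointers earn $-\rho t$.

Let $\mathcal A$ be $\varepsilon'$-DP. Some $i$ has $\Pr\{\mathcal A(D_0)=i\}\le1/|I|$. Since $\varepsilon't\le\beta\tau/2$, group privacy gives
$$\Pr\{\mathcal A(D_i)=i\}\le\frac{e^{\beta\tau/2}}{|I|}\le\frac12$$
for large $b$. The error on $D_i$ is at least $t/4=\Theta(b/\varepsilon')=\Theta(\sqrt{N/\varepsilon'})$.

*Part 3.* Let $p=\varepsilon'/2$. Privacy holds because $\ln(1+p(e-1))\le\varepsilon'$. For $|D|\le N$ and $C=\mathcal P_p(D)$, part 1 gives
$$p\cdot\operatorname{err}(\mathcal M\circ\mathcal P_p,D)\le O(\ln b)+2\,\mathbb E\max_\theta|G_C(\theta)-pG_D(\theta)|.$$
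Over the $b^3+b$ helpers and blocks, Bernstein's inequality and a union bound show that the expected maximum is $O(\sqrt{pN\ln b}+\ln b)$.

For the pointers, let $X_i$ be the multiplicity of $i$ in $C$ minus its mean. The deviation of pointer $i$ is $(1+\rho)X_i-\rho\sum_jX_j$. Both $\mathbb E\max_i|X_i|$ and $\mathbb E|\sum_jX_j|$ are at most $(\sum_i\operatorname{Var}X_i)^{1/2}\le\sqrt{pN}$.

Since $pN=\Theta(b^2)$, the total error is $O(\sqrt{N\ln b/p})$. ∎

**Proof of Theorem 7.2.** Fix $\eta\in(0,1/2)$ small enough that $\mu-2\eta\ge\mu/e$ and $1-\mu+2\eta\le e(1-\mu)$. Put $t=\lfloor\eta N\rfloor$ and $U=\{1,\dots,t\}\times\{0,1\}$. The records are the elements of $U$ and of a disjoint, sufficiently large finite set $Y$.

The benchmarks are the strings $z\in\{0,1\}^t$. String $z$ has reward $1$ on the records $(j,z_j)$ and $0$ elsewhere. The remaining outputs are the sets $A\subseteq Y$ with $|A|\le(\mu-\eta)|Y|$. Set $A$ has reward $1$ on $A\cup U$ and $-\rho$ on $Y\setminus A$.

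*Part 1.* Include each $y\in Y$ in $A$ independently, with probability $\mu$ if $y$ occurs in $D$ and $\mu-2\eta$ otherwise. Output $A$ if it meets the size limit, and a fixed benchmark otherwise. One record changes at most one inclusion probability, so the choice of $\eta$ makes this $1$-DP.

Ignoring the size limit, each record of $D$ in $Y$ has expected reward $0$, and each record in $U$ has reward $1$. No benchmark does better. Enforcing the limit changes the reward by at most $(1+\rho)N$.

By Hoeffding's inequality, the probability of exceeding the limit tends to zero as $|Y|\to\infty$, uniformly over $|D|\le N$. For large enough $Y$, the error is therefore at most $1$ in the original units.

*Part 2.* Draw $z$ uniformly. Let $D$ consist of the $t$ records $(j,z_j)$ and $N-t$ independent uniform elements of $Y$. The best benchmark earns $t$.

Let $\mathcal A$ be $(c,c)$-DP. Its output laws on neighbors are within total variation distance $\xi=2c$. Let $w$ be the overall probability that $\mathcal A(D)$ is a set.

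Fix one record position, and run $\mathcal A$ without that record. The output is then independent of the record, and it is a set with some probability $w'$ satisfying $|w'-w|\le\xi$. Its expected reward on the removed record is at most $-(1+\rho)\eta w'$ for a record in $Y$, and equals $(1+w')/2$ for a record in $U$.

Restoring the record changes its expected reward by at most $(1+\rho)\xi$. Summing over positions,
$$\mathbb E\,G_D(\mathcal A(D))\le\frac t2+w\Big(\frac t2-\eta(N-t)\Big)+2(1+\rho)\xi N.$$
The middle term is nonpositive, because $t\le\eta N\le N/2$. The average error is thus at least $t/2-4(1+\rho)cN$. This is $\Omega(N)$ for sufficiently small $c$, so some database of size $N$ has the claimed error. ∎

**Proof of Corollary 7.3.** Replace each record $x$ by $(x,1),\dots,(x,R)$. This preserves the total loss of every output and gives a database of size $Rn$. Apply Corollary 6.2 with target $\varepsilon'/R$, which yields the stated error. Group privacy for $R$ records turns $(\varepsilon'/R,\,\varepsilon'\delta/R)$ into $(\varepsilon',\,e^{\varepsilon'}\varepsilon'\delta)$, and $e^{\varepsilon'}\le e$. ∎
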